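# A short proof of asymptotic normality for simultaneous envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Zhang showed that the simultaneous envelope estimator is asymptotically normal under finite fourth moments, and that for normal data its asymptotic variance splits into three interpretable parts. We derive these results from one deterministic expansion: up to a quadratic error, the estimator is an orthogonal projection of the sample covariance matrix. The proof uses elementary linear algebra and the central limit theorem, and needs no general theory of overparameterized models. Separately, we correct their consistency statement for the one-dimensional algorithm.

**Key Words:** Asymptotic variance; envelope model; Krylov subspace; multivariate linear regression; orthogonal projection.

## 1 Introduction

Envelopes improve estimation in the linear regression of $Y\in\mathbb R^r$ on $X\in\mathbb R^p$ by discarding linear combinations that carry no information about the coefficients. Cook, Li and Chiaromonte (2010) developed them for responses, Cook, Helland and Su (2013) for predictors, and Cook and Zhang (2015; hereafter CZ) for both at once. We take the main theorem of CZ to be their Proposition 4, which gives the limiting distribution of the estimator, together with its normal-theory refinements, Propositions 5 and 6.

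The proof in CZ has three parts. Determinant inequalities identify the envelopes. Shapiro's (1986) theory of overparameterized models supplies consistency and the limit law. A long calculation with a seven-block information matrix then gives the variance decomposition. Later work on related models also relies on Shapiro's theory (Ding and Cook, 2018; Osumi, Okazaki and Kawano, 2026). Osumi et al. note that one of its conditions fails on the full positive definite cone, and they restrict to a compact set. We know of no earlier proof of the CZ theorem that avoids this theory.

The proof here starts from the fact that an envelope is the column space of a Krylov matrix. This fact is familiar from partial least squares (Helland, 1990; Cook, Li and Chiaromonte, 2007; Cook et al., 2013). It shows that the error in a fitted envelope is at most proportional to the error in the fitted covariance matrix. A standard matrix that intertwines two nearby projections (Kato, 1966, Section I.4.6) then turns the likelihood equations into a linear expansion. The principle that a constrained estimator is approximately a projection is classical (Chernoff, 1954; Shapiro, 1986), and the form of the variance decomposition goes back to Cook et al. (2010). Our contribution is the direct derivation, which assumes no result from these papers.

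Section 2 describes the model and Section 3 states the expansion. Section 4 gives the theorem of CZ. Section 5, which is not needed for the main theorem, concerns their one-dimensional algorithm. Proofs are in the Supplement.

We write $P_A$ for the orthogonal projection onto $\operatorname{span}(A)$, $Q_A=I-P_A$, $A\oplus B=\operatorname{diag}(A,B)$ and $[A,B]=AB-BA$. The Frobenius norm is $\|\cdot\|$, and $\dagger$ is the Moore–Penrose inverse. The matrix $E_p$ satisfies $\operatorname{vec}M=E_p\operatorname{vech}M$ for symmetric $p\times p$ matrices $M$. Constants in $O(\cdot)$ depend only on the population.

## 2 Simultaneous envelopes

### 2.1 Definition

**Definition 1.** *For a symmetric matrix $M$, the $M$-envelope of a subspace $\mathcal B$ is the smallest $M$-invariant subspace containing $\mathcal B$.*

This is the usual definition, since the invariant and reducing subspaces of a symmetric matrix coincide.

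Let $C=(X^T,Y^T)^T$ have covariance matrix $\Sigma>0$. For any $M>0$ partitioned like $\Sigma$, put $\beta_M=M_X^{-1}M_{XY}$, $M_{Y|X}=M_Y-M_{XY}^T\beta_M$ and
$$h(M)=(\operatorname{vec}\beta_M,\ \operatorname{vech}M_X,\ \operatorname{vech}M_{Y|X}).$$
The map $h$ is smooth with a smooth inverse. Write $\beta=\beta_\Sigma$.

Let $L\in\mathbb R^{p\times d_X}$ be a semi-orthogonal basis of the $\Sigma_X$-envelope of $\operatorname{span}(\beta)$. Let $R\in\mathbb R^{r\times d_Y}$ be one of the $\Sigma_{Y|X}$-envelope of $\operatorname{span}(\beta^T)$. With orthogonal completions $L_0$ and $R_0$,
$$\beta=L\eta R^T,\qquad \Sigma_X=L\Omega L^T+L_0\Omega_0L_0^T,\qquad \Sigma_{Y|X}=R\Phi R^T+R_0\Phi_0R_0^T. \tag{2.1}$$
As in CZ, $d_X$ and $d_Y$ are known. Empty blocks are allowed, so response envelopes and predictor envelopes are included.

### 2.2 Structure of $\Sigma$

Representation (2.1) holds exactly when $(L^TX,R^TY)$, $L_0^TX$ and $R_0^TY$ are mutually uncorrelated. Indeed, (2.1) gives $\Sigma_{XY}=L\Omega\eta R^T$ and $\Sigma_Y=R(\Phi+\eta^T\Omega\eta)R^T+R_0\Phi_0R_0^T$. For the converse, take $\eta$ and $\Phi$ from the regression of $R^TY$ on $L^TX$.

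Accordingly, define
$$P_1=P_L\oplus P_R,\qquad P_2=Q_L\oplus0,\qquad P_3=0\oplus Q_R,$$
and let $\mathcal V$ be the linear space of symmetric matrices $V$ with $P_iVP_j=0$ for $i\ne j$. Any semi-orthogonal pair $(L',R')$ of the same sizes defines $P_j'$ and $\mathcal V'$ in the same way. The simultaneous envelope model is
$$\mathcal M=\{M>0:\ M\in\mathcal V'\text{ for some }(L',R')\}.$$

Let $\mathcal A$ be the space of skew-symmetric matrices of the form $A_X\oplus A_Y$. For $A\in\mathcal A$, the map $M\mapsto e^{A}Me^{-A}$ rotates the predictors and the responses separately, and so preserves $\mathcal M$.

## 3 Estimating envelopes

### 3.1 The criterion

Given a sample covariance matrix $S>0$, the estimator $\widehat\Sigma$ is any minimizer over $\mathcal M$ of
$$F(M)=\log|M|+\operatorname{tr}(SM^{-1}).$$
If $\lambda_i$ are the eigenvalues of $S^{1/2}M^{-1}S^{1/2}$, then
$$F(M)-F(S)=\sum_i(\lambda_i-1-\log\lambda_i)\ \ge\ \sum_i(\sqrt{\lambda_i}-1)^2, \tag{3.1}$$
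because $\log\lambda\le2(\sqrt\lambda-1)$. Thus $F$ has compact sublevel sets. The pairs $(L',R')$ form a compact set, so $\mathcal M$ is closed in the positive definite cone and a minimizer exists.

This is the estimator of CZ. For $M\in\mathcal V'$, replacing $S$ by $S'=\sum_jP_j'SP_j'$ leaves $F(M)$ unchanged, so by (3.1) the minimum over $\mathcal V'$ is attained at $S'$. The blocks of $S'$ give the formulas in their Lemma 4, and $\log|S'|$ is their criterion (4.4) up to a constant. We will not need those formulas.

### 3.2 A linear expansion

The first result says that a model point close to $\Sigma$ has subspaces close to the true ones.

**Lemma 1.** *Let $M\in\mathcal V'$ be positive definite, and put $\delta=\|M-\Sigma\|$ and $U=\sum_jP_j'P_j$. Then $UP_j=P_j'U$ for each $j$. As $\delta\to0$, uniformly in $(L',R')$,*
$$U=I+A+O(\delta^2)\quad\text{for some }A\in\mathcal A\text{ with }A=O(\delta).$$

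We can move from $\Sigma$ within the model by changing its three blocks or by rotating it. The resulting directions form the space
$$\mathcal T=\{V+[A,\Sigma]:\ V\in\mathcal V,\ A\in\mathcal A\}.$$
Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal T$ in the Fisher inner product
$$\langle Z_1,Z_2\rangle=\tfrac12\operatorname{tr}(\Sigma^{-1}Z_1\Sigma^{-1}Z_2).$$

**Proposition 1.** *As $S\to\Sigma$, every minimizer satisfies*
$$\widehat\Sigma-\Sigma=\Pi(S-\Sigma)+O(\|S-\Sigma\|^2).$$

This statement involves no probability. It allows $\eta$ to be rank deficient and $\Omega$ and $\Omega_0$ to share eigenvalues, and likewise $\Phi$ and $\Phi_0$.

## 4 Asymptotic properties

Write $h_0=h(\Sigma)$, $\widehat h=h(\widehat\Sigma)$, $\widehat h_{\rm full}=h(S)$ and $\widehat\beta=\beta_{\widehat\Sigma}$, with minimizers chosen measurably. The normal-theory information matrix for $h$ is
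$$J=(\Sigma_{Y|X}^{-1}\otimes\Sigma_X)\ \oplus\ \tfrac12E_p^T(\Sigma_X^{-1}\otimes\Sigma_X^{-1})E_p\ \oplus\ \tfrac12E_r^T(\Sigma_{Y|X}^{-1}\otimes\Sigma_{Y|X}^{-1})E_r .$$
Let $\Delta$ be the Jacobian of $h$ with respect to $(\eta,L,R,\Omega,\Omega_0,\Phi,\Phi_0)$ in (2.1), at the true values. An arbitrary increment $dL$ is accompanied by $dL_0=-L\,dL^TL_0$, which preserves $L^TL_0=0$, and likewise for $R$. This is the matrix displayed in CZ, Supplement I.1.

### 4.1 Without normality

For i.i.d. data with finite fourth moments, the central limit theorem and the delta method give $\sqrt n(\widehat h_{\rm full}-h_0)\to N(0,\Gamma)$ in distribution for some $\Gamma$.

**Proposition 2** (CZ, Proposition 4). *For i.i.d. data with finite fourth moments,*
$$\widehat h-h_0=\Delta(\Delta^TJ\Delta)^\dagger\Delta^TJ\,(\widehat h_{\rm full}-h_0)+O_p(n^{-1}). \tag{4.1}$$
*Hence $\sqrt n(\widehat h-h_0)\to N(0,W)$ in distribution, where*
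$$W=\Delta(\Delta^TJ\Delta)^\dagger\Delta^TJ\,\Gamma\,J\Delta(\Delta^TJ\Delta)^\dagger\Delta^T .$$
*The limiting covariance of $\sqrt n\operatorname{vec}(\widehat\beta-\beta)$ is the leading $pr\times pr$ block $W_{11}$. If $\operatorname{span}(J^{1/2}\Delta)$ reduces $J^{1/2}\Gamma J^{1/2}$, then $W\le\Gamma$.*

### 4.2 Under normality

Let $\widehat\beta_{L,R}$, $\widehat\beta_{\eta,R}$ and $\widehat\beta_{\eta,L}$ be the estimators obtained by minimizing $F$ with the subscripted parameters fixed at their true values.

**Proposition 3** (CZ, Propositions 5 and 6). *If $C$ is normal, then $\Gamma=J^{-1}$, $W=\Delta(\Delta^TJ\Delta)^\dagger\Delta^T$ and*
$$\Gamma-W=J^{-1/2}Q_{J^{1/2}\Delta}J^{-1/2}\ge0.$$
*In particular, $W_{11}$ is at most the least squares covariance $\Sigma_{Y|X}\otimes\Sigma_X^{-1}$. Moreover,*
$$\widehat\beta-\beta=(\widehat\beta_{L,R}-\beta)+Q_L\widehat\beta_{\eta,R}+\widehat\beta_{\eta,L}Q_R+O_p(n^{-1}). \tag{4.2}$$
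*The three terms, vectorized and multiplied by $\sqrt n$, are asymptotically independent and normal. Their limiting covariances are, in order, the summands of*
$$W_{11}=R\Phi R^T\otimes L\Omega^{-1}L^T+(R\eta^T\otimes L_0)M_L^\dagger(R\eta^T\otimes L_0)^T+(R_0\otimes L\eta)M_R^\dagger(R_0\otimes L\eta)^T,$$
*where*
$$\begin{aligned}
M_L&=\eta\Phi^{-1}\eta^T\otimes\Omega_0+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I,\\
M_R&=\Phi_0^{-1}\otimes\eta^T\Omega\eta+\Phi_0^{-1}\otimes\Phi+\Phi_0\otimes\Phi^{-1}-2I .
\end{aligned}$$

The variance decomposition thus reflects an identity among the estimators themselves. The proof shows that (4.2) needs only finite fourth moments.

## 5 One-dimensional optimization

CZ also estimate $\operatorname{span}(L)$ one direction at a time. Given orthonormal $\ell_1,\dots,\ell_k$ with $0\le k<d_X$, let $G$ be a semi-orthogonal basis of their orthogonal complement. The next direction is a unit vector $\ell\in\operatorname{span}(G)$ minimizing the product $ab$, where
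$$a=\ell^TS_{X|Y}\ell,\qquad b=\ell^TG(G^TS_XG)^{-1}G^T\ell .$$
Here $S_{X|Y}$ estimates $\Sigma_{X|Y}=\Sigma_X-\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{XY}^T$. Their Proposition 3 asserts that $\sqrt n$-consistent inputs give a $\sqrt n$-consistent subspace; see also Cook and Zhang (2016). This needs an additional condition. Call any output from the exact inputs $(\Sigma_X,\Sigma_{X|Y})$ a *population run*.

**Proposition 4.** *Suppose that no population run has $\operatorname{span}(\Sigma_{XY})\subseteq\operatorname{span}(\ell_1,\dots,\ell_k)$ with $k<d_X$. If $S_X$ and $S_{X|Y}$ are $\sqrt n$-consistent, then the projection onto $\operatorname{span}(\ell_1,\dots,\ell_{d_X})$ equals $P_L+O_p(n^{-1/2})$, however ties are broken. Without this condition the conclusion can fail.*

The condition holds automatically when $\operatorname{rank}(\beta)=d_X$. It excludes the case in which the deflated envelope in CZ, Supplement F.2, is zero. Our counterexample uses nonrandom $\sqrt n$-consistent inputs, and we make no claim about failure under i.i.d. sampling.

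## 6 Discussion

Minimality of the envelopes enters the main proof only through equation (A.1) below. That equation gives identification, consistency and the rate for the subspaces together. The variance decomposition comes from the fact that three kinds of perturbation occupy different blocks of $\Sigma$, so no partitioned information matrix has to be inverted. As in CZ, the results hold for a fixed population with correctly specified dimensions.

## References

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, **25**, 573–578.

Cook, R.D., Helland, I.S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society, Series B*, **75**, 851–877.

Cook, R.D., Li, B. and Chiaromonte, F. (2007). Dimension reduction in regression without matrix inversion. *Biometrika*, **94**, 569–584.

Cook, R.D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statistica Sinica*, **20**, 927–1010.

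Cook, R.D. and Zhang, X. (2015). Simultaneous envelopes for multivariate linear regression. *Technometrics*, **57**, 11–25. Numbering follows the manuscript of December 2, 2013.

Cook, R.D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics*, **25**, 284–300. arXiv:1403.4138.

Ding, S. and Cook, R.D. (2018). Matrix variate regressions and envelope models. *Journal of the Royal Statistical Society, Series B*, **80**, 387–408. arXiv:1605.01485.

Helland, I.S. (1990). Partial least squares regression and statistical models. *Scandinavian Journal of Statistics*, **17**, 97–114.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association*, **81**, 142–149.

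# Supplement: Proofs

## A Proof of Lemma 1

The Krylov matrix $\Psi(M)=(\beta_M,\,M_X\beta_M,\dots,M_X^{p-1}\beta_M)$ is a smooth function of $M>0$. By the Cayley–Hamilton theorem, $\operatorname{span}\Psi(\Sigma)$ is the smallest $\Sigma_X$-invariant subspace containing $\operatorname{span}(\beta)$. Hence $L=\Psi(\Sigma)N$ for a fixed matrix $N$.

Since $M\in\mathcal V'$, the space $\operatorname{span}(L')$ is $M_X$-invariant and contains $\operatorname{span}(\beta_M)$. So $Q_{L'}\Psi(M)=0$, and
$$Q_{L'}L=Q_{L'}\{\Psi(\Sigma)-\Psi(M)\}N=O(\delta). \tag{A.1}$$
As $L$ and $L'$ have equal rank, $\|P_{L'}-P_L\|^2=2\|Q_{L'}L\|^2=O(\delta^2)$. The same argument with $M_{Y|X}$ and $\beta_M^T$ applies to $R$. Thus $P_1'-P_1=O(\delta)$.

Both $UP_j$ and $P_j'U$ equal $P_j'P_j$. Finally,
$$U=P_1'P_1+(I-P_1')(I-P_1)=I+A-(P_1'-P_1)^2,$$
where $A=[P_1'-P_1,P_1]$ belongs to $\mathcal A$ and is $O(\delta)$. ∎

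## B Proof of Proposition 1

Put $\varepsilon=\|S-\Sigma\|$.

*Step 1: the rate.* At $M=\Sigma$, the eigenvalues in (3.1) are $1+O(\varepsilon)$, so $F(\Sigma)-F(S)=O(\varepsilon^2)$. Since $F(\widehat\Sigma)\le F(\Sigma)$, the inequality in (3.1) gives $S^{1/2}\widehat\Sigma^{-1}S^{1/2}=I+O(\varepsilon)$. Hence $\widehat\Sigma-\Sigma=O(\varepsilon)$. Choose $\mathcal V'$ containing $\widehat\Sigma$, and take $U$ and $A$ from Lemma 1.

*Step 2: the error is nearly in $\mathcal T$.* The relations $UP_j=P_j'U$ give $U^T\mathcal V'U\subseteq\mathcal V$ and $U\mathcal VU^T\subseteq\mathcal V'$. Expanding $U^T\widehat\Sigma U$ and using $A^T=-A$,
$$\widehat\Sigma-\Sigma=(U^T\widehat\Sigma U-\Sigma)+[A,\Sigma]+O(\varepsilon^2).$$
The first two terms on the right lie in $\mathcal T$. Therefore
$$\widehat\Sigma-\Sigma=\Pi(\widehat\Sigma-\Sigma)+O(\varepsilon^2). \tag{B.1}$$

*Step 3: the residual is nearly orthogonal to $\mathcal T$.* Fix $V\in\mathcal V$ and $B\in\mathcal A$. The curve $e^{tB}(\widehat\Sigma+tUVU^T)e^{-tB}$ lies in $\mathcal M$ for small $|t|$. The derivative of $F$ along it must vanish at $t=0$:
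$$\operatorname{tr}\big\{\widehat\Sigma^{-1}(\widehat\Sigma-S)\widehat\Sigma^{-1}\big(UVU^T+[B,\widehat\Sigma]\big)\big\}=0 .$$
The factor $\widehat\Sigma-S$ is $O(\varepsilon)$. Replacing $\widehat\Sigma$ by $\Sigma$ and $U$ by $I$ in the other factors therefore gives
$$\langle\widehat\Sigma-S,\ V+[B,\Sigma]\rangle=O(\varepsilon^2).$$
Letting $V+[B,\Sigma]$ run through a basis of $\mathcal T$ yields $\Pi(\widehat\Sigma-S)=O(\varepsilon^2)$. Substitution in (B.1) completes the proof. ∎

## C Proof of Proposition 2

We rewrite Proposition 1 in the coordinates $h$. Let $D$ be the derivative of $h$ at $\Sigma$, an invertible linear map. Write $(d\beta,d\Sigma_X,d\Sigma_{Y|X})$ for the matrix components of $DZ$.

*The inner product.* The change of variables $(X,Y)\mapsto(X,Y-\beta^TX)$ carries $\Sigma$ to $\Sigma_X\oplus\Sigma_{Y|X}$. It carries $Z$ to the matrix with diagonal blocks $d\Sigma_X$, $d\Sigma_{Y|X}$ and upper right block $\Sigma_X\,d\beta$. The trace of $(\Sigma^{-1}Z)^2$ is unchanged, so
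$$\begin{aligned}\langle Z,Z\rangle&=\operatorname{tr}(\Sigma_X\,d\beta\,\Sigma_{Y|X}^{-1}\,d\beta^T)+\tfrac12\operatorname{tr}\{(\Sigma_X^{-1}d\Sigma_X)^2\}+\tfrac12\operatorname{tr}\{(\Sigma_{Y|X}^{-1}d\Sigma_{Y|X})^2\}\\&=(DZ)^TJ(DZ).\end{aligned}\tag{C.1}$$

*The subspace.* The parameters $(\eta,\Omega,\Omega_0,\Phi,\Phi_0)$ are smooth coordinates on the positive definite part of $\mathcal V$, so their columns in $\Delta$ span $D\mathcal V$. The rotation generated by $A\in\mathcal A$ has $dL=A_XL$, $dL_0=A_XL_0$, and similarly for $R$, and it changes $h$ by $D[A,\Sigma]$.

Write an increment of $L$ as $LH+L_0K$. The part $LH$ has the same effect as a change in $\eta$ and $\Omega$. The part $L_0K$, with $dL_0=-LK^T$, is the rotation generated by
$$A_K=(L_0KL^T-LK^TL_0^T)\oplus0 .$$
Likewise, increments of $R$ contribute elements of $D\mathcal V$ and the rotations generated by
$$B_K=0\oplus(R_0K^TR^T-RKR_0^T).$$
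Let $\mathcal T_L$ and $\mathcal T_R$ be the spaces of all $[A_K,\Sigma]$ and all $[B_K,\Sigma]$. Every element of $\mathcal A$ is the sum of some $A_K$, some $B_{K'}$ and a matrix commuting with every $P_j$. The commutator of this last matrix with $\Sigma$ lies in $\mathcal V$. Hence
$$\mathcal T=\mathcal V+\mathcal T_L+\mathcal T_R,\qquad D\mathcal T=\operatorname{span}(\Delta). \tag{C.2}$$

*The limit.* By (C.1) and (C.2), $D\Pi D^{-1}$ is the projection onto $\operatorname{span}(\Delta)$ in the $J$ inner product, namely $\Delta(\Delta^TJ\Delta)^\dagger\Delta^TJ$. Since $S-\Sigma=O_p(n^{-1/2})$, Proposition 1 and a Taylor expansion of $h$ give (4.1), and hence the limit law.

Put $\Gamma_*=J^{1/2}\Gamma J^{1/2}$ and $P_*=P_{J^{1/2}\Delta}$, so that $J^{1/2}WJ^{1/2}=P_*\Gamma_*P_*$. Under the reducing condition $P_*$ commutes with $\Gamma_*$, and
$$J^{1/2}(\Gamma-W)J^{1/2}=(I-P_*)\Gamma_*(I-P_*)\ge0. \tag{C.3}$$
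This proves the last assertion. ∎

## D Proof of Proposition 3

### D.1 The three terms

Relative to $P_1,P_2,P_3$, the elements of $\mathcal V$ occupy the diagonal blocks. Those of $\mathcal T_L$ occupy blocks $(1,2)$ and $(2,1)$, and those of $\mathcal T_R$ occupy blocks $(1,3)$ and $(3,1)$. Since $\Sigma$ is block diagonal, the three spaces are mutually orthogonal. Thus $\Pi=\Pi_0+\Pi_L+\Pi_R$, the sum of the projections onto them.

Let $D_\beta Z=d\beta$. On the three spaces, $d\beta$ has the respective forms
$$L\,d\eta\,R^T,\qquad L_0K\eta R^T,\qquad L\eta KR_0^T. \tag{D.1}$$

Each restricted estimator $\widetilde\Sigma$ minimizes $F$ over a closed subset of $\mathcal M$ containing $\Sigma$. Steps 1 and 2 of Section B therefore apply, and $\widetilde\Sigma$ satisfies (B.1).

When $\eta$ and $R$ are fixed, the subset is preserved by rotations of $X$. Step 3 with $V=0$ and $B=A_K$ then gives $\Pi_L(\widetilde\Sigma-S)=O(\varepsilon^2)$. Left multiplication by $Q_L$ annihilates $\beta$ and the first and third forms in (D.1), and it fixes the second. Hence
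$$Q_L\widehat\beta_{\eta,R}=D_\beta\Pi_L(S-\Sigma)+O(\varepsilon^2).$$
In the same way, rotations of $Y$ give
$$\widehat\beta_{\eta,L}Q_R=D_\beta\Pi_R(S-\Sigma)+O(\varepsilon^2).$$
When $L$ and $R$ are fixed, $\widetilde\Sigma\in\mathcal V$, and Step 3 with $U=I$ and $B=0$ gives
$$\widehat\beta_{L,R}-\beta=D_\beta\Pi_0(S-\Sigma)+O(\varepsilon^2).$$
Adding these equations and applying Proposition 1 proves (4.2).

### D.2 Their covariances

If $C\sim N(\mu,\Sigma)$ and $Z$ is symmetric, the quadratic form $\langle Z,(C-\mu)(C-\mu)^T\rangle$ has variance $\tfrac12\operatorname{tr}\{(\Sigma^{-1}Z)^2\}=\langle Z,Z\rangle$. So the limit of $\sqrt n(S-\Sigma)$ is standard normal for $\langle\cdot,\cdot\rangle$. By (C.1), $\Gamma=J^{-1}$, and the formulas for $W$ and $\Gamma-W$ follow from Proposition 2 and (C.3). Projections of a standard normal vector onto orthogonal subspaces are independent, which gives the asserted independence.

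Suppose a subspace is parameterized linearly by $k$, with squared norm $k^TMk$. A standard normal vector in it is obtained by taking $k\sim N(0,M^\dagger)$. We read off $M$ from (C.1) in each case.

On $\mathcal V$, the increment $d\eta$ appears only in the term $\operatorname{tr}(\Omega\,d\eta\,\Phi^{-1}d\eta^T)$. So $\operatorname{vec}(d\eta)$ has covariance $\Phi\otimes\Omega^{-1}$.

On $\mathcal T_L$, put $E=K\Omega-\Omega_0K$. Then $d\Sigma_X=L_0EL^T+LE^TL_0^T$ and $d\Sigma_{Y|X}=0$, so the squared norm is
$$\operatorname{tr}(\Omega_0K\eta\Phi^{-1}\eta^TK^T)+\operatorname{tr}(\Omega_0^{-1}E\Omega^{-1}E^T)=\operatorname{vec}(K)^TM_L\operatorname{vec}(K).$$

On $\mathcal T_R$, put $E=\Phi K-K\Phi_0$. Then $d\Sigma_{Y|X}=RER_0^T+R_0E^TR^T$ and $d\Sigma_X=0$, so the squared norm is
$$\operatorname{tr}(\eta^T\Omega\eta K\Phi_0^{-1}K^T)+\operatorname{tr}(\Phi^{-1}E\Phi_0^{-1}E^T)=\operatorname{vec}(K)^TM_R\operatorname{vec}(K).$$

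Vectorizing (D.1) now gives the three summands of $W_{11}$. ∎

## E Proof of Proposition 4

### E.1 The rate

Put $\varepsilon=\|S_X-\Sigma_X\|+\|S_{X|Y}-\Sigma_{X|Y}\|$. The squared error of the estimated projection is $2\sum_k\|L_0^T\ell_k\|^2$, so we must show that $L_0^T\ell_k=O(\varepsilon)$ for every $k$. By compactness it suffices to do so along sequences of inputs with $\varepsilon\to0$ for which all the $\ell_k$ and bases $G$ converge. By continuity their limits form a population run.

Assume the bound for $\ell_1,\dots,\ell_k$, so that $L_0^TP_G=L_0^T+O(\varepsilon)$. Put $\ell=\ell_{k+1}$ and $w=G(G^TS_XG)^{-1}G^T\ell$. Then $P_GS_Xw=\ell$. The Lagrange condition, whose population form appears in CZ, Supplement F.1, is
$$a^{-1}P_GS_{X|Y}\ell+b^{-1}w=2\ell. \tag{E.1}$$
Multiply both equations by $L_0^T$ and use $L_0^T\Sigma_X=L_0^T\Sigma_{X|Y}=\Omega_0L_0^T$. Eliminating $L_0^Tw$ gives
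$$(a^{-1}\Omega_0+b^{-1}\Omega_0^{-1}-2I)\,L_0^T\ell=O(\varepsilon).$$
By the arithmetic–geometric mean inequality, the eigenvalues of the matrix in parentheses are at least $2(ab)^{-1/2}-2$. It remains to show that the limit of $ab$, which is the population minimum at this step, is less than 1.

For the limiting $G$, the hypothesis gives $\Sigma_{XY}^TG\ne0$. So some unit eigenvector $v$ of $G^T\Sigma_XG$ has $\Sigma_{XY}^TGv\ne0$. At $Gv$ the population objective equals $(v^TG^T\Sigma_{X|Y}Gv)/(v^TG^T\Sigma_XGv)<1$. This completes the induction.

### E.2 The counterexample

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and take
$$\Sigma_X=\begin{pmatrix}7&1\\1&2\end{pmatrix}\oplus1,\qquad\Sigma_Y=I_2,\qquad\Sigma_{XY}=(\sqrt5\,e_1,\ 0).$$
Then $\Sigma_{X|Y}=\Sigma_X-5e_1e_1^T>0$, and the predictor envelope is $\operatorname{span}(e_1,e_2)$. With $\tau=1/n$, use the $\sqrt n$-consistent inputs
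$$S_X=\Sigma_X+\tau e_3e_3^T,\qquad S_Y=I_2,\qquad S_{XY}=(\sqrt5\,e_1,\ \sqrt\tau\,e_3),$$
for which $S_{X|Y}=\Sigma_{X|Y}$.

At the first step, $e_1$ gives the value $4/13$, so any minimizer $(x,y,z)^T$ has $ab\le4/13$. The third coordinate of (E.1) reads
$$\{a^{-1}+(1+\tau)^{-1}b^{-1}-2\}\,z=0.$$
The factor in braces is at least $2\{(1+\tau)ab\}^{-1/2}-2>0$, so $z=0$. For $x^2+y^2=1$,
$$13ab=(2+2xy)(2-2xy+5y^2)=4+y^2(10+10xy-4x^2)\ge4+y^2 .$$
Thus $\ell_1=\pm e_1$.

At the second step $\ell=(0,y,z)^T$, and the Cauchy–Schwarz inequality gives
$$ab=(2y^2+z^2)\Big(\frac{y^2}2+\frac{z^2}{1+\tau}\Big)\ge\Big(y^2+\frac{z^2}{\sqrt{1+\tau}}\Big)^2\ge\frac1{1+\tau},$$
with equality throughout exactly when $y=0$. Thus $\ell_2=\pm e_3$. For every $n$ the algorithm returns $\operatorname{span}(e_1,e_3)$, which is not the envelope. ∎
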